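# Persistence of strong calmness of perturbed KKT systems for semidefinite programming with degenerate solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the strong calmness of the KKT solution mapping survives all small linear perturbations of the objective that keep a given point stationary. We consider programs whose constraints reduce locally to equations and one real semidefinite constraint, under Robinson's constraint qualification and the second-order sufficient condition at every multiplier. We prove that strong calmness persists in exactly three cases: the multiplier set satisfies the relative interior condition; the strict Robinson qualification holds with an extremal dimension count; or the linearized matrix constraint is unrestricted apart from one scalar block. In particular, the relative interior condition, so far known to be sufficient, is also necessary unless the defect of constraint nondegeneracy has the form $k(k+1)/2-1$. The necessity part uses no second-order condition and no uniformity of the calmness constants. Its last step shows that a further case would produce a fibration of a sphere by great spheres, which is excluded by K-theory. As a consequence we obtain, within this class, the weakest constraint qualification under which second-order sufficiency implies strong calmness for every objective.

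## 1 Introduction

Let $\mathbb X,\mathbb Y$ be Euclidean spaces, let $f:\mathbb X\to\mathbb R$ and $g:\mathbb X\to\mathbb Y$ be twice continuously differentiable, and let $\mathcal K\subseteq\mathbb Y$ be closed and convex. Consider the canonically perturbed problem
$$\min_{x\in\mathbb X}\{f(x)-\langle a,x\rangle:\ g(x)-b\in\mathcal K\}.\tag{1}$$
Write $\nabla g(x)$ for the adjoint of $g'(x)$ and $\mathcal N_{\mathcal K}$ for the normal cone mapping. The KKT solution mapping and the multiplier set mapping of (1) are
$$\mathcal S_{\rm KKT}(a,b):=\{(x,\lambda):\ \nabla f(x)+\nabla g(x)\lambda=a,\ \lambda\in\mathcal N_{\mathcal K}(g(x)-b)\},$$
$$\mathcal M(x,a,b):=\{\lambda:\ (x,\lambda)\in\mathcal S_{\rm KKT}(a,b)\}.$$

**Definition 1.1.** Let $(\bar x,\bar\lambda)\in\mathcal S_{\rm KKT}(\bar a,0)$. The mapping $\mathcal S_{\rm KKT}$ is *strongly calm* at $(\bar a,0)$ for $(\bar x,\bar\lambda)$ if there is $\kappa>0$ such that
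$$\|x-\bar x\|+{\rm dist}(\lambda,\mathcal M(\bar x,\bar a,0))\le\kappa\|(a-\bar a,b)\|\tag{2}$$
for all $(a,b)$ near $(\bar a,0)$ and all $(x,\lambda)\in\mathcal S_{\rm KKT}(a,b)$ near $(\bar x,\bar\lambda)$. The mapping $\mathcal M$ is *calm* at $(\bar x,\bar a,0)$ for $\bar\lambda$ if, for some $\kappa>0$ and all such points,
$${\rm dist}(\lambda,\mathcal M(\bar x,\bar a,0))\le\kappa\|(x-\bar x,a-\bar a,b)\|.$$

Strong calmness, also called semi-isolated calmness, underlies the fast local convergence of stabilized SQP and augmented Lagrangian methods when multipliers are not unique. In nonlinear programming it follows from the second-order sufficient condition (SOSC) alone [8, 10, 13]. For nonpolyhedral cones this is false. Following work on semidefinite programming in [6, 21], Liu and Pan [15] proved that strong calmness is equivalent to a primal estimate together with the calmness of $\mathcal M$; see also Mordukhovich and Sarabi [16].

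Two standard conditions guarantee the calmness of $\mathcal M$. One is the strict Robinson constraint qualification (SRCQ) [7], which forces the multiplier to be unique. The other is the relative interior condition
$${\rm ri}\,\mathcal N_{\mathcal K}(g(\bar x))\cap\mathcal M(\bar x,0,0)\ne\emptyset\tag{3}$$
used in [15], a form of strict complementarity. Condition (3) is not necessary, and in nonlinear programming it can simply be dropped. One would therefore hope for a substantially weaker condition that covers degenerate semidefinite programs. To be useful for inexact data, such a condition should at least tolerate a small change of the cost.

**Definition 1.2.** Let $\mathcal M(\bar x,0,0)\neq\emptyset$. Either property in Definition 1.1 is *persistent* at $\bar x$ if there is $\varepsilon>0$ such that it holds whenever $\|\bar a\|<\varepsilon$ and $\bar\lambda\in\mathcal M(\bar x,\bar a,0)$.

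This requirement is mild. The constraints stay fixed, only tilts $\bar a$ that keep $\bar x$ stationary are tested, and the constants and neighborhoods may depend on $(\bar a,\bar\lambda)$ in any way.

The main result, Theorem 4.1, characterizes persistence when the constraints reduce at $\bar x$ to equations and one real semidefinite constraint, and Robinson's constraint qualification (CQ) holds. Let $d$ be the defect of constraint nondegeneracy,
$$d:=\dim\big(\ker\nabla g(\bar x)\cap{\rm span}\,\mathcal N_{\mathcal K}(g(\bar x))\big).$$
The calmness of $\mathcal M$ is persistent if and only if one of the following holds:

- condition (3);
- the SRCQ, with $d=\beta(\beta+1)/2-1$, where $\beta\ge2$ is the nullity of the reduced multiplier;
- up to congruence, the linearized reduced matrix constraint ranges over all matrices $\left[\begin{smallmatrix}tI&B\\B^{\top}&C\end{smallmatrix}\right]$ with $t,B,C$ free. This includes constraint nondegeneracy.

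Under the SOSC at every multiplier, the same list characterizes persistent strong calmness. Thus, at a solution with several multipliers, the hoped-for weakening of (3) consists of one single pattern. If $d\notin\{0,2,5,9,\dots\}$ there is no weakening at all, and the calmness of $\mathcal M$ fails for a generic cost among those violating (3).

The closest earlier work is by Zheng and Ding [22]. They study a joint error bound for feasibility and complementarity, which at a tilt-stable minimizer is equivalent to the Aubin property of the primal-dual solution mapping under tilts. That bound forces a spanning condition, which they classify by Barvinok's rank theorem [3]. Their three alternatives correspond to (3), nondegeneracy and the second case above, and our Lemma 2.3(b) uses Barvinok's theorem in the same way. The Aubin property supplies one constant for all nearby tilts and compares different perturbed multiplier sets. Neither is available here, and the spanning condition can fail under persistent calmness (Remark 4.1). The new work, carried out in Section 3, is to show that it can fail in only one way.

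We write $\mathbb S^n$ and $\mathbb S^n_+$ for the real symmetric and positive semidefinite matrices, with the trace inner product, and set $\tau(k):=k(k+1)/2$. For a subspace $E\subseteq\mathbb R^n$, $P_E$ is the orthogonal projector onto $E$, $\mathbb S(E)$ is the space of symmetric matrices with range in $E$, and $H_E:=P_EHP_E$.

## 2 Preliminaries

Our standing assumption on problem (1) is the following.

**Assumption 1.** The point $\bar y:=g(\bar x)$ belongs to $\mathcal K$, and:

(i) $\mathcal K$ is $C^2$-cone reducible at $\bar y$ to $D:=\{0\}\times(-\mathbb S^n_+)\subseteq\mathbb R^\ell\times\mathbb S^n$, where $n\geq1$ and $\ell\ge0$. That is, $\mathcal K=\Xi^{-1}(D)$ near $\bar y$ for a $C^2$ mapping $\Xi$ with $\Xi(\bar y)=0$ and $\Xi'(\bar y)$ onto.

(ii) Robinson's CQ holds at $\bar x$.

Part (i) holds for $\mathcal K=\{0\}^\ell\times\mathbb S^p_+$, with $n$ the nullity of the matrix constraint at $\bar x$ [5, Example 3.140]. Put
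$$G:=\Xi\circ g,\qquad \mathcal A:=\nabla G(\bar x),\qquad D^\circ=\mathbb R^\ell\times\mathbb S^n_+.$$
We use the standard reduction formulas [5, Section 3.4.4]. For $y\in\mathcal K$ near $\bar y$ one has $\mathcal N_{\mathcal K}(y)=\nabla\Xi(y)\mathcal N_D(\Xi(y))$. Each $\lambda\in\mathcal N_{\mathcal K}(\bar y)$ equals $\nabla\Xi(\bar y)\mu$ for a unique $\mu=(u,Y)\in D^\circ$, and we call $Y$ the *reduced multiplier*. The SOSC with respect to $\lambda$ reads
$$\langle\xi,\nabla^2(f+\langle\mu,G\rangle)(\bar x)\xi\rangle>0\quad\text{whenever }\ \xi\ne0,\ \ G'(\bar x)\xi\in D\cap\mu^\perp.\tag{4}$$

Robinson's CQ says that $\ker\mathcal A\cap D^\circ=\{0\}$. Hence $\mathcal A(\cdot,0)$ is injective, and the subspace
$$\mathbb H:=\{H\in\mathbb S^n:\ \mathcal A(u,H)=0\text{ for some }u\}$$
has dimension $d$ and satisfies
$$\mathbb H\cap\mathbb S^n_+=\{0\}.\tag{5}$$
The SRCQ at $\lambda$ says that no nonzero $H\in\mathbb H$ has $H_{\ker Y}\succeq0$.

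In the rest of this section and in Section 3, $\mathbb H$ is an arbitrary $d$-dimensional subspace satisfying (5). For $Y\succeq0$, the *fiber*
$$\Lambda(Y):=(Y+\mathbb H)\cap\mathbb S^n_+$$
is compact by (5).

**Definition 2.1.** A matrix $Y\succeq0$ is *regular* if there is $\kappa>0$ such that
$${\rm dist}(X,\Lambda(Y))\le\kappa\,{\rm dist}(X,Y+\mathbb H)\quad\text{for all }X\succeq0\text{ near }Y.\tag{6}$$
A subspace $E\subseteq\mathbb R^n$ is called

- *exposed* if it is the range of some $S\in\mathbb H^\perp\cap\mathbb S^n_+$;
- *minimal* if it is minimal among the nonzero exposed subspaces;
- *clean* if every $H\in\mathbb H$ with $H_E=0$ satisfies $HE=\{0\}$;
- *perfect* if it is minimal, $\dim E\ge2$, and $H\mapsto H_E$ is injective on $\mathbb H$.

We write $\mathbb H^E:=\{H\in\mathbb H:HE=\{0\}\}$. Sums of exposed subspaces are exposed, so $\ker Y$ contains a largest exposed subspace $E(Y)$. For $S\in\mathbb H^\perp\cap\mathbb S^n_+$, the range of $S$ lies in $\ker Y$ if and only if $\langle S,Y\rangle=0$. Therefore $E(Y)$ is constant on each fiber.

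**Lemma 2.1.** Let $E$ be a subspace of $\mathbb R^n$.

(a) $E$ is exposed if and only if no $H\in\mathbb H$ satisfies $0\ne H_E\succeq0$. It contains no nonzero exposed subspace if and only if some $H\in\mathbb H$ is positive definite on $E$.

(b) Every nonzero exposed subspace is a sum of minimal ones. If $E$ is minimal, then $\{H_E:H\in\mathbb H\}$ is the hyperplane of $\mathbb S(E)$ orthogonal to a matrix positive definite on $E$. Conversely, this property implies minimality.

(c) If $E$ is clean, there is $c>0$ with $\|HP_E\|\le c\|H_E\|$ on $\mathbb H$. There is also a linear mapping $\varphi:(\mathbb H^E)^\perp\to\mathbb S(E)$ with $C+\varphi(C)\in\mathbb H^\perp$ for all $C\in(\mathbb H^E)^\perp$.

**Proof.** The orthogonal complement of $\{H_E:H\in\mathbb H\}$ in $\mathbb S(E)$ is $\mathbb H^\perp\cap\mathbb S(E)$, so (a) follows by separation.

For (b), let $S\in\mathbb H^\perp\cap\mathbb S^n_+$ have range $E$. If $\mathbb H^\perp\cap\mathbb S(E)$ contains $S'\notin\mathbb RS$, some $S+tS'$ is nonzero, positive semidefinite and singular on $E$. Thus $E\neq\{0\}$ is minimal exactly when $\mathbb H^\perp\cap\mathbb S(E)=\mathbb RS$, that is, when $S$ spans an extreme ray of $\mathbb H^\perp\cap\mathbb S^n_+$. Every element of this cone is a sum of elements of extreme rays.

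For (c), both $H\mapsto HP_E$ and $H\mapsto\langle C,H\rangle$ vanish on the kernel $\mathbb H^E$ of $H\mapsto H_E$. Hence they factor through this mapping. $\square$

The next criterion is a facial reduction argument in the spirit of Sturm [20] and Pataki [18]; the case $E(Y)=\{0\}$ is covered by [4]. We include a proof and claim no novelty for it.

**Lemma 2.2.** A matrix $Y\succeq0$ is regular if and only if $E(Y)$ is clean. If it is not regular, then (6) also fails when the distance on the right is raised to any power $\theta>1/2$.

**Proof.** Suppose that (6) holds with a power $\theta>1/2$. Choose $Y^\circ\in\Lambda(Y)$ of maximal rank and so close to $Y$ that the estimate is valid near $Y^\circ$. Every element of $\Lambda(Y)$ annihilates $B:=\ker Y^\circ$.

Let $H\in\mathbb H$ satisfy $H_B\succeq0$. By taking a Schur complement,
$$X_t:=Y^\circ+tH+ct^2P_B\succeq0$$
for a suitable $c$ and all small $t>0$. Now ${\rm dist}(X_t,Y+\mathbb H)=O(t^2)$, whereas ${\rm dist}(X_t,\Lambda(Y))\ge t\|HP_B\|-O(t^2)$. Hence $HB=\{0\}$. It follows that $B$ is clean and, by Lemma 2.1(a), exposed. So $B=E(Y^\circ)=E(Y)$.

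Conversely, let $E:=E(Y)$ be clean and be the range of $S\in\mathbb H^\perp\cap\mathbb S^n_+$. Some $H^\circ\in\mathbb H^E$ is positive definite on $\ker Y\cap E^\perp$. Otherwise there is a nonzero $W\succeq0$ with range in this subspace and $W\perp\mathbb H^E$. For large $t$, the range of $W+\varphi(W)+tS$ would then be an exposed subspace of $\ker Y$ larger than $E$. Consequently, for small $t>0$, the matrix $Y^\circ:=Y+tH^\circ\in\Lambda(Y)$ has kernel $E$.

Let $X\succeq0$ be near $Y$, put $\delta:={\rm dist}(X,Y+\mathbb H)$, and write $X=Y+H+O(\delta)$ with $H\in\mathbb H$. Then $\langle S,X\rangle=O(\delta)$, so $X_E=O(\delta)$ and $H_E=O(\delta)$. Since $E$ is clean, $H$ is within $O(\delta)$ of $\mathbb H^E$. Thus some $X'\in Y+\mathbb H^E\subseteq\mathbb S(E^\perp)$ satisfies $X'=X+O(\delta)$. For a suitable $s=O(\delta)$ we have $(1-s)X'+sY^\circ\in\Lambda(Y)$, which proves (6). $\square$

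By Lemma 2.1, a subspace $E$ of dimension $\beta\ge2$ is perfect if and only if
$$d=\tau(\beta)-1\quad\text{and no nonzero }H\in\mathbb H\text{ has }H_E\succeq0.\tag{7}$$
In particular, all perfect subspaces have the same dimension $\beta$.

**Lemma 2.3.** (a) The perfect subspaces form an open subset of the Grassmannian. Every limit of perfect subspaces contains a minimal subspace.

(b) A subspace that properly contains a perfect subspace contains a minimal subspace of dimension less than $\beta$.

**Proof.** (a) Openness follows from (7) and the compactness of the unit sphere of $\mathbb H$. For the second assertion, take a cluster point of exposing matrices of trace one.

(b) Barvinok's theorem [3, Theorem 1.2] states the following. Let $s\ge1$. If a nonempty bounded set is cut out of the positive semidefinite matrices of order at least $s+2$ by at most $\tau(s+1)$ affine equations, then it contains a matrix of rank at most $s$. If $B$ is the given subspace, apply this with $s=\beta-1$ to
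$$\{S\in\mathbb S(B):\ S\succeq0,\ S\perp\mathbb H,\ {\rm tr}\,S=1\}.\qquad\square$$

To close this section, we show that some minimal subspace is almost contained in the kernel of a point of any strictly feasible fiber. The auxiliary program below is a form of the $c$-optimal design problem of statistics.

**Lemma 2.4.** Let $Y\succ0$ and $q\ne0$. There are $Y_1\in\Lambda(Y)$ and a minimal subspace $R$ such that $R\not\subseteq q^\perp$ and $R\cap q^\perp\subseteq\ker Y_1$.

**Proof.** The program $\max\{t:\ X\in Y+\mathbb H,\ X-tqq^\top\succeq0\}$ is strictly feasible. Since $\Lambda(Y)$ is compact, it has a solution $(t_1,Y_1)$ with $t_1>0$. By semidefinite duality there is $W\in\mathbb H^\perp\cap\mathbb S^n_+$ with
$$q^\top Wq=1,\qquad (Y_1-t_1qq^\top)W=0.$$
By Lemma 2.1(b), the range of $W$ contains a minimal subspace $R\not\subseteq q^\perp$. The second equation gives $R\cap q^\perp\subseteq\ker Y_1$. $\square$

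## 3 Persistent error bounds for semidefinite systems

In this section we determine when all fibers near a given one are regular. Fix $\bar Y\succeq0$ and $\varepsilon>0$, and put
$$\mathcal U:=\{Y\succeq0:\ {\rm dist}(Y,\bar Y+\mathbb H)<\varepsilon\}.$$
This is a relatively open union of fibers. In Propositions 3.1 and 3.2 we assume that **every matrix in $\mathcal U$ is regular**.

Let $\mathfrak F$ be the family of subspaces contained in the kernel of some $Y\in\mathcal U$. It is closed under taking subspaces and has three further properties.

- **(F1)** Every $B\in\mathfrak F$ is the kernel of a matrix in $\mathcal U$. Indeed, if $B\subseteq\ker Y$, take $Y+tP_{B^\perp}$ with small $t>0$.
- **(F2)** Every exposed member of $\mathfrak F$ is clean, by (F1) and Lemma 2.2.
- **(F3)** If $B\in\mathfrak F$, then $(I+\Delta)B\in\mathfrak F$ for all sufficiently small matrices $\Delta$. To see this, replace $Y$ by $(I+\Delta)^{-\top}Y(I+\Delta)^{-1}$.

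Let $Z:=\bigcap_{H\in\mathbb H}\ker H$. By (F2), an exposed line in $\mathfrak F$ is contained in $Z$. The first proposition deals with all other minimal members of $\mathfrak F$.

**Proposition 3.1.** Every minimal subspace $E\in\mathfrak F$ with $\dim E\ge2$ is perfect.

**Proof.** Put $\beta:=\dim E$, and let $S\in\mathbb H^\perp\cap\mathbb S^n_+$ have range $E$. Since $E$ is clean, we must show that $\mathbb H^E=\{0\}$. Suppose the contrary. We shall rotate $E$ to an exposed member of $\mathfrak F$ that cannot be clean.

**Step 1: the directions of rotation.** Choose $Y\in\mathcal U$ with kernel $E$, and a nonzero vector $q$ in the range of some matrix in $\mathbb H^E$. Apply Lemma 2.4 to $\mathbb H^E$ on the Euclidean space $E^\perp$. We obtain $Y_1\in\Lambda(Y)\subseteq\mathcal U$ and a subspace $R\subseteq E^\perp$, minimal relative to $\mathbb H^E$, such that
$$R\not\subseteq q^\perp,\qquad E+(R\cap q^\perp)\subseteq\ker Y_1.$$
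Let $\rho:=\dim R$, and let $W\succeq0$ have range $R$ with $W\perp\mathbb H^E$.

By Lemma 2.1(b) and cleanness, $\mathbb H^E$ has codimension $\tau(\beta)-1$ in $\mathbb H$. By the same lemma, $\mathbb H^{E+R}$ has codimension at least $\tau(\rho)-1$ in $\mathbb H^E$. This second codimension is also at least one, because $R\not\subseteq q^\perp$. Hence
$${\rm codim}_{\mathbb H}\,\mathbb H^{E+R}\ \ge\ \tau(\beta)-1+\max\{\tau(\rho)-1,\,1\}.\tag{8}$$

**Step 2: an exposed subspace of dimension $\max\{\beta,\rho\}$.** Let $k:=\min\{\beta,\rho\}\ge1$, and choose $R_0\subseteq R\cap q^\perp$ of dimension $\rho-k$. Take a basis $w_1,\dots,w_\rho$ of $R$ that is orthonormal for the inner product defined by the pseudoinverse $W^\dagger$, and whose last $\rho-k$ vectors span $R_0$. Then $W=\sum_iw_iw_i^\top$. With orthonormal vectors $p_1,\dots,p_k\in E$, put
$$J:=\sum_{i\le k}w_ip_i^\top,\qquad W_0:=\sum_{i>k}w_iw_i^\top,$$
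so that $W=JJ^\top+W_0$.

For $M\in\mathbb S(E)$, the matrix $C(t,M):=t(JM+MJ^\top)+t^2W$ is orthogonal to $\mathbb H^E$. With $\varphi$ from Lemma 2.1(c), consider the equation
$$M^2=S+\varphi(C(t,M)),\qquad M\in\mathbb S(E).$$
At $t=0$ it has the solution $S^{1/2}$, where the derivative of $M\mapsto M^2$ is invertible on $\mathbb S(E)$. The implicit function theorem gives solutions $M_t\to S^{1/2}$ as $t\to0$. For small $t>0$,
$$S_t:=(M_t+tJ)(M_t+tJ)^\top+t^2W_0=S+\varphi(C(t,M_t))+C(t,M_t)$$
belongs to $\mathbb H^\perp\cap\mathbb S^n_+$. Its range is
$$E_t=(I+tJ_t)(E+R_0),\qquad J_t:=JM_t^\dagger.$$
Here $J_t=J_tP_E$ stays bounded and has the same range as $J$. Since $E+R_0\subseteq\ker Y_1$, property (F3) gives $E_t\in\mathfrak F$.

Thus $E_t$ is exposed and clean, and its dimension is $\beta+\rho-k=\max\{\beta,\rho\}$. The compressions $H_{E_t}$ are orthogonal to $S_t$, so
$${\rm codim}_{\mathbb H}\,\mathbb H^{E_t}\ \le\ \tau(\max\{\beta,\rho\})-1.\tag{9}$$

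**Step 3: $\mathbb H^{E_t}\subseteq\mathbb H^{E+R}$ for small $t>0$.** Let $H\in\mathbb H^{E_t}$. Then $HR_0=\{0\}$ and $HP_E=-tHJ_t$. Therefore $H_E=-t(HP_E)^\top J_t$, and Lemma 2.1(c) yields
$$\|HP_E\|\le ct\,\|J_t\|\,\|HP_E\|.$$
For small $t$, independently of $H$, this forces $HP_E=0$ and then $HJ_t=0$. As $R$ is the sum of $R_0$ and the range of $J_t$, the inclusion follows.

Combining Step 3 with (8) and (9), we obtain
$$\tau(\beta)+\max\{\tau(\rho)-1,\,1\}\le\tau(\max\{\beta,\rho\}).$$
This is false if $\rho\le\beta$. If $\rho>\beta$, it gives $\tau(\beta)\le1$, contrary to $\beta\ge2$. $\square$

It remains to treat exposed lines. One such line in $\ker\bar Y$ turns out to determine the whole subspace $\mathbb H$.

**Proposition 3.2.** Suppose that $\mathbb H\ne\{0\}$ and that $Z\cap\ker\bar Y$ contains a vector $z\ne0$. Then $V:=Z^\perp$ is perfect.

**Proof.** We regard $\mathbb H$ as a subspace of $\mathbb S(V)$ and put $p:=\dim V$.

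**Step 1: passage to $V$.** Define $\bar Y'\in\mathbb S(V)$ by
$$v^\top\bar Y'v=\min_{\zeta\in Z}\,(v+\zeta)^\top\bar Y(v+\zeta).$$
Let $\Lambda'$ be the fiber of $\bar Y'$ in $\mathbb S(V)$. Kernels of its elements are taken in $V$. For $H\in\mathbb H$, we have $\bar Y+H\succeq0$ if and only if $\bar Y'+H\succeq0$. In that case
$$\ker(\bar Y'+H)=P_V\ker(\bar Y+H).$$

Put $\mathfrak F':=\{P_VB:B\in\mathfrak F\}$, a family closed under taking subspaces. Each of its members is the bijective image under $P_V$ of a member of $\mathfrak F$, and this bijection preserves the quadratic forms in $\mathbb H$. By Lemma 2.1 it therefore preserves exposedness, minimality and perfectness. Exposed lines in $\mathfrak F$ lie in $Z$, so $\mathfrak F'$ contains no exposed line. Proposition 3.1 and Lemma 2.3 now give:

- **(P1)** every minimal member of $\mathfrak F'$ is perfect;
- **(P2)** no member of $\mathfrak F'$ properly contains a perfect subspace;
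- **(P3)** a member of $\mathfrak F'$ that is a limit of perfect subspaces is perfect.

The vector $z$ gives one more property:

- **(P4)** $\ker Y+\mathbb Ry\in\mathfrak F'$ for all $Y\in\Lambda'$ and $y\in V$.

To prove (P4), write $Y=\bar Y'+H$ and choose $B\subseteq\ker(\bar Y+H)$ that projects bijectively onto $\ker Y$. Then $z\notin B$ and $B+\mathbb Rz\subseteq\ker(\bar Y+H)$. By (F3), $B+\mathbb R(z+ty)\in\mathfrak F$ for small $t>0$. Its projection is $\ker Y+\mathbb Ry$.

Suppose that $\Lambda'$ contains no matrix positive definite on $V$. By Lemma 2.1(a), $\ker\bar Y'$ contains a minimal subspace $E$, which is perfect by (P1). Properties (P4) and (P2) give $E=V$, as required.

From now on, $\Lambda'$ contains a matrix positive definite on $V$. Then no kernel of an element of $\Lambda'$ contains a nonzero exposed subspace. Together with (P2) and (P4), this shows:

- **(P5)** if $Y\in\Lambda'$ and $\ker Y+\mathbb Ry$ contains a perfect subspace $E$, then $\ker Y+\mathbb Ry=E$ and $\dim\ker Y=\beta-1$.

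**Step 2: a compact manifold in $\Lambda'$.** Define
$$\Sigma:=\{Y\in\Lambda':\ \ker Y+\mathbb Ry\text{ is perfect for some }y\in V\}.$$
This set is nonempty by Lemma 2.4, (P4), (P1) and (P5). If $\beta=p$, the proof is finished. So assume $\beta<p$, and put
$$m:=\beta-1\ge1,\qquad r:=p-m\ge2.$$

For $Y\in\Sigma$, consider the points $[y]$ of the projective space of $V/\ker Y$ for which $\ker Y+\mathbb Ry$ is perfect. They form a nonempty set, which is open by Lemma 2.3(a) and closed by (P3) and (P4). Hence
$$\ker Y+\mathbb Ry\ \text{ is perfect for all }Y\in\Sigma\text{ and all }y\in V\setminus\ker Y.\tag{10}$$

The set $\Sigma$ is compact. Indeed, let $Y_j\in\Sigma$ tend to $Y\in\Lambda'$, and choose unit vectors $y_j\perp\ker Y_j$ in $V$. Along a subsequence, $\ker Y_j\to B\subseteq\ker Y$ and $y_j\to y$. The subspace $B+\mathbb Ry$ is perfect by (P3) and (P4). So $Y\in\Sigma$ by (P5).

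Fix $Y\in\Sigma$ and put $B_Y:=\ker Y$. The mapping
$$\mathbb H\to\mathbb S(B_Y),\qquad H\mapsto H_{B_Y},\tag{11}$$
is onto. In fact, $B_Y$ is a proper subspace of a minimal subspace, so it contains no nonzero exposed subspace. Moreover, by Lemma 2.1(b), the annihilator of $\mathbb H$ in that minimal subspace is spanned by a matrix of rank $\beta$, and this matrix does not belong to $\mathbb S(B_Y)$.

Near $Y$, the matrices of rank $r$ in $Y+\mathbb H$ are defined by the vanishing of a Schur complement, whose derivative at $Y$ is (11). These matrices are positive semidefinite, and they belong to $\Sigma$ by Lemma 2.3(a). Thus $\Sigma$ is a smooth compact manifold without boundary, with
$$T_Y\Sigma=\{H\in\mathbb H:H_{B_Y}=0\},\qquad \dim\Sigma=\tau(\beta)-1-\tau(m)=m.$$
Replace $\Sigma$ by one of its connected components. Let $\mathcal B$ and $\mathcal R=\mathcal B^\perp$ be the vector bundles over $\Sigma$ with fibers $\ker Y$ and ${\rm range}\,Y$. By (11),
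$$T\Sigma\oplus{\rm Sym}^2\mathcal B\ \cong\ \Sigma\times\mathbb H\quad\text{is a trivial bundle.}\tag{12}$$

**Step 3: a fibration by great spheres.** Let $Y\in\Sigma$, $0\ne y\in{\rm range}\,Y$ and $H\in T_Y\Sigma$. If $P_{B_Y}Hy=0$, then $H$ or $-H$ is positive semidefinite on $B_Y+\mathbb Ry$. By (10) and (7), this forces $H=0$.

Near the fiber over $Y$, parametrize $\mathcal R$ by $(Y',y)\mapsto(Y',Y'y)$, with $Y'\in\Sigma$ and $y\in{\rm range}\,Y$. The natural mapping $\mathcal R\to V$ then has derivative
$$(H,\dot y)\mapsto Hy+Y\dot y.$$
If this vanishes and $y\ne0$, projection onto $B_Y$ gives $H=0$, and then $\dot y=0$. Since $m+r=p$, the mapping is a local diffeomorphism away from the zero section.

So the unit sphere bundle of $\mathcal R$ maps by a local diffeomorphism to the unit sphere of $V$. The bundle is compact, and it is connected because $r\ge2$. The sphere is simply connected because $p\ge3$. Hence this mapping is a diffeomorphism.

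If $r\ge3$, this contradicts (12) by Proposition A in the Appendix.

If $r=2$, then $\beta=p-1$. Every nonzero $q\in V$ lies in the range of some $Y\in\Sigma$, so $q^\perp\cap V$ is perfect by (10). Thus all hyperplanes of $V$ are minimal. By Lemma 2.3(b), however, $V$ contains a nonzero exposed subspace of dimension less than $p-1$. This is again a contradiction. $\square$

**Theorem 3.1.** Let $\mathbb H$ satisfy (5) and let $\bar Y\succeq0$. There is $\varepsilon>0$ such that every $Y\succeq0$ with ${\rm dist}(Y,\bar Y+\mathbb H)<\varepsilon$ is regular if and only if at least one of the following holds:

- **(H1)** $\Lambda(\bar Y)$ contains a positive definite matrix;
- **(H2)** $\ker\bar Y$ is perfect;
- **(H3)** $\mathbb H=\{H\in\mathbb S({\rm range}\,S):\langle S,H\rangle=0\}$ for some $S\succeq0$.

Moreover, every $Y\succeq0$ is regular if and only if (H3) holds.

**Proof.** "$\Longrightarrow$". If $\mathbb H=\{0\}$, then (H3) holds with $S=0$. Assume that $\mathbb H\neq\{0\}$ and that (H1) fails. By Lemma 2.1(a), $\ker\bar Y$ contains a minimal subspace.

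If $Z\cap\ker\bar Y\neq\{0\}$, then $Z^\perp$ is perfect by Proposition 3.2. Since $\mathbb H\subseteq\mathbb S(Z^\perp)$, Lemma 2.1(b) gives (H3).

Otherwise $\ker\bar Y$ contains no exposed line, so all its minimal subspaces are perfect by Proposition 3.1. By Lemma 2.3(b) it cannot contain one of them properly. This gives (H2).

"$\Longleftarrow$". We apply Lemma 2.2. Under (H1), all nearby fibers contain a positive definite matrix, so $E(Y)=\{0\}$.

Under (H2), (7) gives $\Lambda(\bar Y)=\{\bar Y\}$. Let $Y_j\succeq0$ satisfy ${\rm dist}(Y_j,\bar Y+\mathbb H)\to0$. Then $Y_j\to\bar Y$ by (5). Suppose that $E(Y_j)\ne\{0\}$ is the range of $S_j\in\mathbb H^\perp\cap\mathbb S^n_+$ with trace one. Every cluster point of $(S_j)$ has range in $\ker\bar Y$, and hence equal to $\ker\bar Y$ by minimality. Since $\dim\ker Y_j\le\beta$ for large $j$, we get $E(Y_j)=\ker Y_j\to\ker\bar Y$. By Lemma 2.3(a), $E(Y_j)$ is eventually perfect, and therefore clean.

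Under (H3), put $V:={\rm range}\,S$. If $E$ is exposed, so is $P_VE$, by Lemma 2.1(a). Hence $P_VE$ is $\{0\}$ or $V$. In the first case $\mathbb H$ annihilates $E$. In the second case $H_E=0$ implies $H=0$. So every exposed subspace is clean and every $Y\succeq 0$ is regular.

Finally, if every $Y\succeq0$ is regular, apply the first part with $\bar Y=0$. Then (H1) is excluded by (5), and (H2) implies (H3) with $S\succ0$. $\square$

## 4 Persistent strong calmness of $\mathcal S_{\rm KKT}$

We return to problem (1) under Assumption 1. The quantities ${\rm dist}(X,\mathbb H)$ and $\min_u\|\mathcal A(u,X)\|$ define two norms on $\mathbb S^n/\mathbb H$, so
$${\rm dist}(X,\mathbb H)\ \asymp\ \min_u\|\mathcal A(u,X)\|.\tag{13}$$
The minimizing $u$ depends linearly on $X$.

**Lemma 4.1.** Let $\bar\lambda=\nabla\Xi(\bar y)\bar\mu\in\mathcal M(\bar x,\bar a,0)$ with $\bar\mu=(\bar u,\bar Y)$, and put $\Omega:=(\bar\mu+\ker\mathcal A)\cap D^\circ$. The following are equivalent:

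(a) $\mathcal M$ is calm at $(\bar x,\bar a,0)$ for $\bar\lambda$;

(b) ${\rm dist}(\mu,\Omega)=O(\|\mathcal A(\mu-\bar\mu)\|)$ for $\mu\in D^\circ$ near $\bar\mu$;

(c) $\bar Y$ is regular.

If they fail, then (2) also fails with $\|(a-\bar a,b)\|^\theta$ on the right, for every $\theta>1/2$.

**Proof.** Note that $\mathcal M(\bar x,\bar a,0)=\nabla\Xi(\bar y)\Omega$ and that the matrix parts of $\Omega$ form $\Lambda(\bar Y)$.

(a)$\Rightarrow$(b). Take $x=\bar x$, $b=0$, $a=\bar a+\mathcal A(\mu-\bar\mu)$ and $\lambda=\nabla\Xi(\bar y)\mu$.

(b)$\Rightarrow$(c). Given $X\succeq0$ near $\bar Y$, apply (b) to $\mu=(u,X)$, with $u$ minimizing $\|\mathcal A(\mu-\bar\mu)\|$, and use (13).

Both arguments remain valid with a power $\theta$ on the right. The last assertion therefore follows from Lemma 2.2.

(c)$\Rightarrow$(b). Let $\mu=(u,X)$. By (6) and (13) there is $(\hat u,\hat X)\in\Omega$ with $X-\hat X=O(\|\mathcal A(\mu-\bar\mu)\|)$. The same bound holds for $u-\hat u$, because $\mathcal A(\cdot,0)$ is injective.

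(b)$\Rightarrow$(a). Let $\lambda\in\mathcal M(x,a,b)$ be near $\bar\lambda$, and let $\delta:=\|(x-\bar x,a-\bar a,b)\|$ be small. Then $\lambda=\nabla\Xi(g(x)-b)\mu$ with $\mu\in D^\circ$ near $\bar\mu$. Both $\mathcal A(\mu-\bar\mu)$ and $\lambda-\nabla\Xi(\bar y)\mu$ are $O(\delta)$, so (b) gives (a). $\square$

The next lemma is a known type of estimate; see [11] for second-order cone programs. Its short proof needs no closedness assumption.

**Lemma 4.2.** If the conditions of Lemma 4.1 and the SOSC with respect to $\bar\lambda$ hold, then $\mathcal S_{\rm KKT}$ is strongly calm at $(\bar a,0)$ for $(\bar x,\bar\lambda)$.

**Proof.** Since $\mathcal M$ is calm, it suffices to bound $\|x-\bar x\|$. If this is impossible, there are $(x^k,\lambda^k)\in\mathcal S_{\rm KKT}(a^k,b^k)$ tending to $(\bar x,\bar\lambda)$ with
$$t_k:=\|x^k-\bar x\|>0,\qquad (a^k-\bar a,b^k)=o(t_k),\qquad (x^k-\bar x)/t_k\to\xi\ne0.$$
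Put $z^k:=\Xi(g(x^k)-b^k)=t_kG'(\bar x)\xi+o(t_k)$. Write $\lambda^k=\nabla\Xi(g(x^k)-b^k)\mu^k$ with $\mu^k\in\mathcal N_D(z^k)$. Then $\mu^k\to\bar\mu$, and $\langle\mu^k,z^k\rangle=0$ gives $G'(\bar x)\xi\in D\cap\bar\mu^\perp$.

Let $Q:=\nabla^2(f+\langle\bar\mu,G\rangle)(\bar x)$. Expanding the stationarity equation yields
$$\mathcal A(\mu^k-\bar\mu)=-t_kQ\xi+o(t_k).$$
By Lemma 4.1(b), there are $\hat\mu^k\in\Omega$ with $\mu^k-\hat\mu^k=O(t_k)$. Since $\hat\mu^k\in D^\circ$ and $z^k\in D$,
$$0\le\langle\mu^k-\hat\mu^k,z^k\rangle=t_k\langle\mathcal A(\mu^k-\bar\mu),\xi\rangle+o(t_k^2)=-t_k^2\langle\xi,Q\xi\rangle+o(t_k^2).$$
This contradicts (4). $\square$

**Theorem 4.1.** Let Assumption 1 hold and let $\mathcal M(\bar x,0,0)\ne\emptyset$. Consider the following statements.

(a) The strong calmness of $\mathcal S_{\rm KKT}$ is persistent at $\bar x$.

(b) The calmness of $\mathcal M$ is persistent at $\bar x$.

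(c) At least one of the following holds:

- **(C1)** ${\rm ri}\,\mathcal N_{\mathcal K}(g(\bar x))\cap\mathcal M(\bar x,0,0)\neq\emptyset$;
- **(C2)** the SRCQ holds at a multiplier whose reduced multiplier has nullity $\beta\ge2$, and $d=\beta(\beta+1)/2-1$;
- **(C3)** $\mathbb H=\{H\in\mathbb S({\rm range}\,S):\langle S,H\rangle=0\}$ for some $S\succeq0$.

Then (a)$\Rightarrow$(b)$\Leftrightarrow$(c). If the SOSC holds with respect to every multiplier in $\mathcal M(\bar x,0,0)$, all three statements are equivalent.

If (c) fails, there are arbitrarily small $\bar a$ with $\mathcal M(\bar x,\bar a,0)\neq\emptyset$ for which (2) fails at every multiplier, even with $\|(a-\bar a,b)\|^\theta$ on the right for any $\theta>1/2$.

**Proof.** The implication (a)$\Rightarrow$(b) is immediate from Definition 1.1.

Let $\bar Y$ be the reduced multiplier of an element of $\mathcal M(\bar x,0,0)$. By (13), the reduced multipliers of a tilt $\bar a$ lie within $O(\|\bar a\|)$ of $\bar Y+\mathbb H$. Conversely, every $Y\succeq0$ is a reduced multiplier for a tilt of size $O({\rm dist}(Y,\bar Y+\mathbb H))$. By Lemma 4.1, statement (b) is therefore the property characterized in Theorem 3.1.

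The set ${\rm ri}\,\mathcal N_{\mathcal K}(\bar y)$ consists of the multipliers with positive definite reduced multiplier, so (C1) is (H1). By (7), (C2) is (H2); in this case the multiplier is unique. Condition (C3) is (H3). This proves (b)$\Leftrightarrow$(c). The last assertion follows from Lemma 4.1, because regularity is constant on fibers by Lemma 2.2.

Suppose that the SOSC holds at every element of $\mathcal M(\bar x,0,0)$. Then it holds at every multiplier of every sufficiently small tilt. Otherwise, take tilts tending to zero, with multipliers and unit directions violating (4). The multipliers are bounded by Robinson's CQ, and a cluster point violates (4) for the untilted problem. Lemma 4.2 now gives (b)$\Rightarrow$(a). $\square$

Condition (C2) forces the multiplier to be unique, and both (C2) and (C3) force $d+1$ to be a triangular number $\tau(k)$. We obtain a converse to the sufficient condition of [15].

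**Corollary 4.1.** Let Assumption 1 hold, let $\mathcal M(\bar x,0,0)\neq\emptyset$, and let the SOSC hold with respect to every multiplier in this set.

(a) If the multiplier is not unique, strong calmness is persistent at $\bar x$ if and only if (3) or (C3) holds.

(b) If $d+1$ is not a triangular number, strong calmness is persistent at $\bar x$ if and only if (3) holds.

In the situation of part (b), failure is the rule once (3) is violated.

**Corollary 4.2.** Let Assumption 1 hold and suppose that $d+1$ is not a triangular number. Put $\mathcal Q:=\nabla g(\bar x)\mathcal N_{\mathcal K}(g(\bar x))$. There is an open dense subset $\mathcal Q_0$ of the relative boundary of $\mathcal Q$ with the following property. Whenever $-\nabla f(\bar x)\in\mathcal Q_0$, the mapping $\mathcal M$ is not calm and $\mathcal S_{\rm KKT}$ is not strongly calm for the untilted problem at $\bar x$, at any multiplier.

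**Proof.** The cone $\mathcal Q=\mathcal AD^\circ$ is closed by Robinson's CQ. Each of its points determines a fiber. By [19, Theorem 6.6], the point lies in ${\rm ri}\,\mathcal Q$ exactly when this fiber satisfies (H1). Conditions (H2) and (H3) are impossible.

By Theorem 3.1 and (13), every relative boundary point is thus a limit of points of $\mathcal Q$ with nonregular fibers. These points lie on the relative boundary as well. They form a semialgebraic set by the Tarski–Seidenberg theorem, and a dense semialgebraic subset of a semialgebraic set contains an open dense subset. Lemma 4.1 completes the proof. $\square$

Finally, we identify the weakest condition on the constraints alone under which the nonlinear programming theorem of [10, 13] carries over.

**Corollary 4.3.** Fix $g$, $\mathcal K$ and $\bar x$ satisfying Assumption 1. The SOSC with respect to $\bar\lambda$ implies strong calmness at the origin for $(\bar x,\bar\lambda)$, for every $C^2$ objective $f$ and every $\bar\lambda\in\mathcal M(\bar x,0,0)$, if and only if (C3) holds.

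**Proof.** Sufficiency follows from Theorem 3.1 and Lemma 4.2. For necessity, let $Y\succeq0$ and take
$$f(x)=-\langle\mathcal A(0,Y),x\rangle+\sigma\|x-\bar x\|^2.$$
Then $\nabla\Xi(\bar y)(0,Y)$ is a multiplier, and (4) holds for large $\sigma$. So $Y$ is regular by Lemma 4.1. Since $Y$ is arbitrary, Theorem 3.1 gives (C3). $\square$

**Remark 4.1.** Let $\mathcal K=\mathbb S^3_+$, $\bar x=0$ and $\Xi(y)=-y$. In both examples below, the SOSC holds at every multiplier.

**(a)** Case (C3) cannot be omitted. Take
$$f(x)=x_1+\tfrac12\|x\|^2,\qquad g(x)=\begin{bmatrix}x_1&0&x_2\\0&x_1&x_3\\x_2&x_3&x_4\end{bmatrix}.$$
This constraint appears with a different objective in [22, Example 3.8]. Here (C3) holds with $S={\rm diag}(1,1,0)$. The reduced multipliers are the matrices ${\rm diag}(W,0)$ with $W\in\mathbb S^2_+$ and ${\rm tr}\,W=1$. So (C1) and (C2) fail, but strong calmness is persistent. The spanning condition of [22] fails too, since the linearized constraint takes the rank-one value $e_3e_3^\top$, complementary to all multipliers, and is not onto.

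**(b)** Strong calmness at every multiplier does not imply persistence. Take
$$f(x)=x_1+x_2+\tfrac12\|x\|^2,\qquad g(x)=\begin{bmatrix}x_1&0&x_3\\0&x_2&x_4\\x_3&x_4&x_5\end{bmatrix}.$$
Then $\mathbb H$ is spanned by $H=e_1e_2^\top+e_2e_1^\top$, and $\bar Y={\rm diag}(1,1,0)$ is one of many reduced multipliers. The subspace $E(\bar Y)=\mathbb Re_3$ is clean, so strong calmness holds at every multiplier. But $d=1$ and (3) fails, so it is not persistent.

Explicitly, $Y_t=(e_1+te_3)(e_1+te_3)^\top+e_2e_2^\top$ has kernel spanned by $v=e_3-te_1$. We have $v^\top Hv=0$ and $Hv=-te_2$. Hence $Y_t$ is not regular for any $t\ne0$.

## 5 Conclusions

For programs that reduce to equations and one real semidefinite constraint and satisfy Robinson's CQ, we have listed all cases in which the calmness of the multiplier set mapping persists under tilts that keep the reference point stationary. Under the SOSC at every multiplier, the same list governs the strong calmness of the KKT solution mapping. At solutions with several multipliers, the relative interior condition is then necessary except for one scalar block pattern. Any broader sufficient condition for strong calmness in this class must therefore be sensitive to arbitrarily small changes of the cost. The classification does not cover several active blocks treated as a product cone, or constraints that violate Robinson's CQ.

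## Appendix

We use the following classical facts.

- **(T1)** If $S^{p-1}$ is smoothly fibered by great spheres of dimension $r-1$, with $3\le r<p$, then either $r=4$ and $4$ divides $p$, or $(r,p)=(8,16)$. This rests on Adams' theorem on the Hopf invariant [1]; see [9, 17].
- **(T2)** Homotopy spheres are stably parallelizable [14, Theorem 3.1]. For $r=4,8$, the Chern character of the complexification is injective on $\widetilde{KO}(S^r)\cong\mathbb Z$, by Bott periodicity [12].
- **(T3)** If $\gamma$ is the tautological line bundle, then
$$KO(\mathbb{RP}^{p-1})=\mathbb Z[\gamma]\big/\big(\gamma^2-1,\ 2^\phi(\gamma-1)\big),$$
where $\phi$ is the number of integers $1\le s\le p-1$ congruent to $0,1,2$ or $4$ modulo $8$ [2, Theorem 7.4]. In particular, $\phi\ge p/2-1$.

**Proposition A.** Let $m\ge1$, $r\ge3$ and $p=m+r$. Let $\Sigma$ be a compact connected smooth $m$-manifold without boundary, let $\mathcal R$ be a smooth subbundle of $\Sigma\times\mathbb R^p$ of rank $r$, and put $\mathcal B:=\mathcal R^\perp$. Suppose that the natural mapping from the unit sphere bundle of $\mathcal R$ to $S^{p-1}$ is a diffeomorphism. Then $T\Sigma\oplus{\rm Sym}^2\mathcal B$ is not stably trivial.

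**Proof.** Suppose that it is stably trivial. The fibers of $\mathcal R$ give a fibration of $S^{p-1}$ by great spheres with base $\Sigma$. By the homotopy sequence, $\Sigma$ is $(r-1)$-connected, so all vector bundles over it are orientable. By (T1) there are two cases.

**Case 1: $p=2r$ and $r\in\{4,8\}$.** Then $\Sigma$ is a homotopy $r$-sphere. The Gysin sequence shows that the Euler class of $\mathcal R$ generates $H^r(\Sigma;\mathbb Z)$, so the Stiefel–Whitney class $w_r(\mathcal R)$ is nonzero. Thus neither $\mathcal R$ nor its complement $\mathcal B$ is stably trivial. By (T2),
$${\rm ch}(\mathcal B\otimes\mathbb C)=r+\alpha\quad\text{with}\quad0\ne\alpha\in H^r(\Sigma;\mathbb Q).$$
We have $2\,{\rm Sym}^2\mathcal B=\mathcal B^{\otimes 2}+\psi^2\mathcal B$, and the Adams operation $\psi^2$ multiplies $\alpha$ by $2^{r/2}$. Hence the degree $r$ component of ${\rm ch}({\rm Sym}^2\mathcal B\otimes\mathbb C)$ is
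$$(r+2^{r/2-1})\alpha\ne0.$$
Since $T\Sigma$ is stably trivial by (T2), this is a contradiction.

**Case 2: $r=4$, $p\ge12$ and $4\mid p$.** The projective bundle of $\mathcal R$ is identified with $P:=\mathbb{RP}^{p-1}$. Let $\pi:P\to\Sigma$ be its projection, and let $\mathcal W$ be its vertical tangent bundle, which has rank three. Inside $TP={\rm Hom}(\gamma,\mathbb R^p/\gamma)$ we have $\mathcal W={\rm Hom}(\gamma,\pi^*\mathcal R/\gamma)$. Therefore
$$\pi^*T\Sigma\ \cong\ TP/\mathcal W\ \cong\ \gamma\otimes\pi^*\mathcal B.$$

For a class $\eta=i+j\gamma\in KO(P)$, write $[\eta]:=j\bmod2^\phi$. By (T3), $[\eta]$ is well defined and additive, and it vanishes exactly on the integers. The sum formulas for symmetric and exterior squares, with $\gamma^2=1$, give
$$[\gamma\eta]=i,\qquad[{\rm Sym}^2\eta]=[\textstyle\bigwedge^2\eta]=ij.$$

Write $\pi^*\mathcal B=i+j\gamma$. Orientability makes $j$ even. The assumed stable triviality gives $i(1+j)\equiv0\pmod{2^\phi}$, and hence $[\pi^*T\Sigma]=i\equiv0$. Since $TP=p\gamma-1$ in $KO(P)$, it follows that
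$$\mathcal W=(3-p)+p\gamma.$$
As $p$ is even, $\mathcal W$ is orientable. An orientable bundle of rank three is isomorphic to its exterior square, so
$$p(3-p)\equiv p\pmod{2^\phi}.$$
Thus $2^\phi$ divides $p(p-2)$. Because $p-2\equiv2\pmod4$, the number $2^{\phi-1}$ divides $p$. This gives $p\ge2^{p/2-2}$, which is false for $p\ge12$. $\square$
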